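# Nonparametric maximum likelihood for discretely observed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar diffusion on $[0,1]$ with reflecting boundaries is sampled at a fixed distance, and both coefficients are unknown. We maximise the exact likelihood over all invariant measures carried by the sample and all scale functions. The only constraint is a bound on the mean commute time between the endpoints, which must exceed the true value and may be fixed or grow more slowly than $\log n$. The maximiser is a birth–death process, and no smoothing is involved. If the invariant measure has no atoms, the maximiser converges in a weighted $L^2$ distance at the rate $n^{-1/3+o(1)}$, and the exponent is optimal. Suppose also that the scale and invariant measures are comparable, as they are for every bounded measurable drift and every measurable diffusion coefficient bounded away from zero and infinity. Then the information operator is an isomorphism. Plug-in estimators of eigenvalues, invariant probabilities of intervals and a class of autocovariances are asymptotically efficient, and the nondegenerate likelihood ratio statistics obey Wilks' theorem. Increments of the scale function have cube-root limit laws of Chernoff type at almost all points.

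## 1. Introduction

Let $(X_t:t\ge0)$ be a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$
on $[0,1]$, reflected at both endpoints, with $b$ and $\sigma$ unknown. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta>0$ is fixed. In this low frequency regime, inference has to go through the transition density, which depends on the coefficients through a parabolic equation.

Gobet, Hoffmann and Reiß [6] found the minimax rates for $\sigma\in H^s$ and $b\in H^{s-1}$, $s>1$. They attained them with a spectral estimator based on the identification formula of Hansen, Scheinkman and Touzi [9]. Chorowski [4] reached $\sigma\in H^1$ with bounded $b$, and Nickl and Söhl [16] proved posterior contraction rates. For several dimensions see [5, 15]. All these methods regularise, by a projection or by a prior, and their guarantees require at least one derivative of $\sigma$.

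Less is known about limit distributions and efficiency. Root-$n$ theory exists when both coefficients, one coefficient, or the copula of the chain is parametric [1, 13, 3]. Wang [20] proved the nonparametric local asymptotic normality (LAN) expansion for known $\sigma$ and continuously differentiable $b$. He singled out the information operator as the remaining obstacle to an efficiency theory. In molecular dynamics, following Hummer [10], both coefficients are estimated by binning the state space and fitting a birth–death process through its likelihood. We know of no asymptotic theory for that method with shrinking bins.

We show that binning and smoothing are unnecessary. Give each observation its own state and maximise the likelihood, subject to a bound on the mean commute time. The resulting estimator has a nearly optimal rate (Theorem 1). For uniformly elliptic diffusions with merely measurable coefficients, we invert the information operator (Theorem 2). We then prove efficiency and Wilks' theorem for a class of functionals that includes the spectral gap (Theorem 3), and find the non-Gaussian limit law of the scale function (Theorem 4). Theorem 3 gives confidence sets that require neither a bandwidth nor an estimate of the information operator.

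The proofs have three ingredients.

- A scale function is monotone. Through a resolvent identity, this bounds the variation of all transition densities and scores in the model, whatever the regularity of the coefficients.
- In coordinates adapted to the first eigenfunction, the information operator is a multiplication plus a smoothing operator, up to and including the boundary.
- A LAN expansion holds around every near-maximiser of the likelihood, although these are discrete and singular with respect to the truth.

The use of least favourable paths through a maximiser follows Murphy and van der Vaart [14]. The last step of Theorem 4 uses Groeneboom's switching relation [7] and the argmin theorem of Kim and Pollard [12], as in the theory of monotone response models [2]. In those models each observation depends on the monotone function at one point. Here each observation depends on the whole scale function.

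We do not show that the bound on the commute time can be dropped. The results concern a global maximiser, and we do not analyse algorithms for finding it.

Section 2 states the results and derives Theorem 3 from the uniform LAN expansion. Section 3 studies the transition densities, and Section 4 proves Theorem 1. Section 5 treats the information operator and the uniform expansion. Section 6 proves Theorem 4.

## 2. Main results

### 2.1. A reflected diffusion model

We choose the unit of time so that $\Delta=1$. A reflected diffusion is described by its invariant probability measure $\mu$ and its scale measure $S$. Its generator is $\frac{d}{d\mu}\frac{d}{dS}$, with Neumann boundary conditions [11]. For (1.1),
$$\mu(dx)=\frac{2e^{\Phi(x)}}{Z\sigma^2(x)}\,dx,\qquad S(dx)=Ze^{-\Phi(x)}\,dx,\qquad \Phi(x)=\int_0^x\frac{2b}{\sigma^2},$$
where $Z$ normalises $\mu$. Write $F(x)=\mu([0,x])$ and $S(x)=S([0,x))$, and let $|\cdot|$ be the total variation norm. For $x<y$, the increment $S(y)-S(x)$ is the mean time needed to travel from $x$ to $y$ and back. Exit probabilities from intervals are ratios of such increments.

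Let $\Theta(R)$ consist of all pairs $\theta=(\mu,S)$ of Borel measures on $[0,1]$ with $|\mu|=1$ and $|S|\le R$. If $\mu$ is carried by points $x_0<\dots<x_m$, the process is a birth–death process. It jumps from $x_i$ to $x_{i\pm1}$ at the rate
$$\frac1{\mu(\{x_i\})\,|S(x_{i\pm1})-S(x_i)|}.$$
States with equal values of $S$ are merged, the position among them being drawn from $\mu$.

We write $q_\theta$ for the time-one transition density with respect to $\mu$. Formula (3.2) defines it on all of $[0,1]^2$. The law of $(X_0,X_1)$ is $\pi_\theta=q_\theta\,\mu\otimes\mu$. The eigenvalues of the negative generator are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$.

The data come from the stationary chain with parameter $\theta_0=(\mu_0,S_0)$, and a subscript $0$ refers to this parameter. We use two assumptions.

**(A1)** $\mu_0$ has no atoms, $S_0$ is finite, and both measures charge every open interval.

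**(A2)** In addition, $c\,\mu_0\le S_0\le C\mu_0$ for some $0<c<C<\infty$.

Assumption (A2) holds whenever $b$, $\sigma$ and $1/\sigma$ are bounded and measurable.

The estimator below commutes with increasing homeomorphisms of $[0,1]$. We therefore state all results on the quantile scale, where **$\mu_0$ is Lebesgue measure**. The estimator does not use this fact.

### 2.2. The estimator and its rate of convergence

Let $R=R_n\ge1$ satisfy
$$\liminf_n R_n>|S_0|,\qquad R_n=o(\log n).$$
The choice $R_n=\sqrt{\log n}$ works for every $\theta_0$. Let $\Theta_n$ be the set of $\theta\in\Theta(R)$ whose measure $\mu$ is carried by the sample. The log-probability of the sample under $\theta\in\Theta_n$ is
$$\ell_n(\theta)=\sum_{i=0}^n\log\mu(\{X_i\})+\sum_{i=1}^n\log q_\theta(X_{i-1},X_i).$$
It depends on $S$ only through the masses of the gaps $[X_{(i)},X_{(i+1)})$ between order statistics. By Lemma 6 and compactness, it attains its maximum. Let $\hat\theta=(\hat\mu,\hat S)$ be any measurable maximiser with $\hat S$ carried by the sample.

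Put $\rho(z)=z(1-z)$. For a finite signed measure $H$ with distribution function $H(x)=H([0,x))$, put
$$\|H\|_*=\inf_{c\in\mathbb R}\|\rho\,(H(\cdot)-c)\|_2 .$$
Throughout, $\varepsilon=\varepsilon_n=n^{-1/3}(\log n)^{5/3}$.

**Theorem 1.** *Assume (A1). For large $n$, with probability at least $1-1/n$,*
$$\|q_{\hat\theta}-q_0\|_2+\|\hat F-F_0\|_\infty+\|\hat S-S_0\|_*\le e^{CR}\varepsilon_n ,$$
*where $C$ depends only on upper bounds for $|S_0|$ and $\lambda_1(\theta_0)$.*

*Conversely, there is $c>0$ such that, for large $n$, every estimator $\tilde S$ satisfies $\mathbb P(\|\tilde S-S_0\|_*\ge cn^{-1/3})\ge1/2$ for some $S_0$ with $\frac12\le S_0'\le\frac32$.*

The class in the lower bound has $|S_0|\le3/2$ and $\lambda_1\le2\pi^2$. For fixed $R$, the two bounds thus differ by a logarithmic factor.

### 2.3. LAN expansion and the information operator

Let $u$ be the increasing eigenfunction for $\lambda_1(\theta_0)$ with $\|u\|_2=1$, and put $w(z)=\int_z^1u$. Section 3.3 shows that $w\asymp\rho$. For a finite signed measure $H$, let $U_H$ be the left-continuous primitive of $w\,dH$ with mean zero.

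Let $\mathrm{Lip}_\rho$ be the space of Lipschitz functions with norm $\|f\|_\infty+\|f'/\rho\|_\infty<\infty$. Let $L^2_0$ be the mean-zero subspace of $L^2$, and put
$$\mathcal T=(BV\times\mathrm{Lip}_\rho)\cap(L^2_0\times L^2_0).$$
For $(g,U)\in\mathcal T$, the measure $H=dU/w$ has a bounded density, and $U=U_H$. Under (A2), the curve
$$\mu^\eta\propto e^{\eta g}\mu_0,\qquad S^\eta=S_0+\eta H$$
is defined for small $|\eta|$. Call it $\theta_0^\eta$. Its score is
$$A(g,U)(x,y)=g(y)+\partial_\eta\log q_{\theta_0^\eta}(x,y)\big|_{\eta=0}.$$

**Theorem 2.** *Assume (A2). For $(g,U)\in\mathcal T$, the log-likelihood ratio of $\theta_0^{1/\sqrt n}$ against $\theta_0$ equals*
$$\frac1{\sqrt n}\sum_{i=1}^nA(g,U)(X_{i-1},X_i)-\frac12\|A(g,U)\|^2_{L^2(\pi_0)}+o_{\mathbb P}(1),$$
*and the first term converges in law to $N(0,\|A(g,U)\|^2_{L^2(\pi_0)})$.*

*The operator $A$ extends boundedly to $L_0^2\times L_0^2$. The information operator $I=A^*A$ is an isomorphism of $L^2_0\times L_0^2$, and also of $\mathcal T$.*

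This identifies the functionals with a finite efficiency bound. For bounded $k$, the derivative of $\int k\,dS$ is $\int(k/w)U'$. This is continuous in $\|U\|_2$ exactly when $k/w\in H_0^1$. In particular, commute times have no finite bound.

In the model of [20], a drift perturbation $h$ corresponds to $H=-gS_0$, where $g$ is the centred primitive of $h$. Theorem 2 shows that the LAN norm of $h$ is equivalent to $\|g\|_2$.

### 2.4. Efficiency and likelihood ratios

Let $\Psi(\theta)$ be one of the following functionals:

- (a) $\int a\,d\mu$, with $a\in BV$;
- (b) $\int k\,dS$, with $k\in C_c^2(0,1)$;
- (c) $\mathbb E_\theta[f_1(X_0)f_2(X_t)]$, with $f_1,f_2\in\mathrm{Lip}_\rho$ and any fixed $t>0$, including $t<1$;
- (d) the eigenvalue $\lambda_m(\theta)$, for a fixed $m\ge1$.

Lemma 13 shows that under (A2), $\Psi$ has a derivative $\psi\in\mathcal T$, meaning that $\partial_\eta\Psi(\theta_0^\eta)|_{\eta=0}=\langle\psi,(g,U)\rangle$. Put
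$$v=\langle\psi,I^{-1}\psi\rangle,\qquad Z_n=\frac1n\sum_{i=1}^n(AI^{-1}\psi)(X_{i-1},X_i).$$
By Theorem 2 and the convolution theorem [19, Section 3.11], $v$ is the efficiency bound in the model with both coefficients unknown.

**Theorem 3.** *Assume (A2), and let $\Psi$ be of type (a)–(d). Then*
$$\sqrt n\,(\Psi(\hat\theta)-\Psi(\theta_0))=\sqrt n\,Z_n+O_{\mathbb P}(n^{-1/6+o(1)})\ \xrightarrow{d}\ N(0,v),$$
*and $\Psi(\hat\theta)$ is regular and efficient. If $\psi\ne0$, then*
$$2\Big(\ell_n(\hat\theta)-\sup\{\ell_n(\theta):\theta\in\Theta_n,\ \Psi(\theta)=\Psi(\theta_0)\}\Big)\xrightarrow{d}\chi_1^2 .$$

For eigenvalues we always have $\psi\neq0$, because multiplying $S$ by a constant rescales them.

### 2.5. The limit law of the scale function

Let $Q(y,z)$ be the derivative of $z\mapsto q_0(z,y)$ with respect to $S_0$, and put
$$\mathcal I(z)=\int_0^1\frac{Q(y,z)^2}{q_0(z,y)}\,dy .$$
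This is the Fisher information that one transition carries about its starting point, measured in natural scale. It is positive on $(0,1)$ by Lemma 12. Chernoff's distribution is the law of $\operatorname{argmin}_s(\mathbb B(s)+s^2)$, where $\mathbb B$ is a two-sided Brownian motion.

**Theorem 4.** *Assume (A2). Let $z_1,\dots,z_m\in(0,1)$ be distinct points at which $S_0$ is differentiable, as it is almost everywhere. There are random constants $c_n$ such that*
$$\Big(n^{1/3}\big(\hat S(z_i)-S_0(z_i)-c_n\big)\Big)_{i\le m}\xrightarrow{d}\bigg(\Big(\frac{2S_0'(z_i)}{\mathcal I(z_i)}\Big)^{1/3}\mathcal Z_i\bigg)_{i\le m},$$
*where the $\mathcal Z_i$ are independent with Chernoff's distribution.*

The constants $c_n$ cancel in increments. The theorem therefore gives the limit laws of estimated commute times and, by the delta method, of estimated exit probabilities.

### 2.6. Proof of Theorem 3

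From now on, $\lesssim$ and $O(\cdot)$ allow a factor $e^{CR}=n^{o(1)}$. Here $C$ depends only on $\theta_0$ and on fixed objects such as $\Psi$. The following expansion is proved in Section 5.3.

**Proposition 5.** *Assume (A2). For large $n$, the following holds with probability at least $1-1/n$. Through every $\theta\in\Theta_n$ with $\ell_n(\theta)\ge\ell_n(\hat\theta)-n\varepsilon^2$ there passes a path $(\theta^t)_{|t|\le\varepsilon}$ in $\Theta_n$, along which $\Psi$ is continuous, such that*
$$\Psi(\theta^t)=\Psi(\theta)+tv+O(\varepsilon^2), \tag{2.1}$$
$$\ell_n(\theta^t)=\ell_n(\theta)+nt\big(Z_n-\Psi(\theta)+\Psi(\theta_0)\big)-\tfrac12nvt^2+O(n|t|\varepsilon^2). \tag{2.2}$$

*Proof of Theorem 3.* Take $\theta=\hat\theta$ in (2.2), and let $t\to0$ from both sides. This gives
$$\Psi(\hat\theta)-\Psi(\theta_0)=Z_n+O(\varepsilon^2).$$
Asymptotic normality follows from Theorem 2, and regularity from Le Cam's third lemma.

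Now let $v>0$. By (2.1) and the intermediate value theorem, with probability tending to one there is $t^*=-Z_n/v+O(\varepsilon^2)$ with $\Psi(\hat\theta^{t^*})=\Psi(\theta_0)$. Since $Z_n=O_{\mathbb P}(n^{-1/2})$, (2.2) yields
$$\ell_n(\hat\theta)-\ell_n(\hat\theta^{t^*})=\frac{nZ_n^2}{2v}+o_{\mathbb P}(1).$$
Conversely, let $\theta\in\Theta_n$ satisfy the constraint and $\ell_n(\theta)\ge\ell_n(\hat\theta^{t^*})$. Proposition 5 applies to $\theta$. With $t=Z_n/v$ it gives
$$\ell_n(\hat\theta)\ge\ell_n(\theta^t)=\ell_n(\theta)+\frac{nZ_n^2}{2v}+o_{\mathbb P}(1),$$
uniformly in such $\theta$. So the statistic equals $nZ_n^2/v+o_{\mathbb P}(1)$. ∎

## 3. Local approximation of transition densities

### 3.1. Preliminaries and notation

We write $\nu(\phi)=\int\phi\,d\nu$. Let $V$ be the space of mixtures
$$\phi(x,y)=\int 1_{E_\omega}(x)1_{E'_\omega}(y)\,m(d\omega),$$
where $E_\omega,E'_\omega$ are intervals and $m$ is a finite complex measure. The norm $\|\phi\|_V$ is the infimum of $|m|$. It is submultiplicative and dominates $\|\phi\|_\infty$. For functions of one variable it is equivalent to the $BV$ norm.

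Let $\Gamma=\{1+se^{\pm3\pi i/4}:s\ge0\}$, oriented upwards, and abbreviate
$$\oint f=\frac1{2\pi i}\int_\Gamma e^\zeta f(\zeta)\,d\zeta .$$
Then $\oint$ annihilates polynomials, and $\oint(\zeta+\lambda)^{-1}=e^{-\lambda}$ for $\lambda\ge0$. Bounds on quantities that depend on $\zeta\in\Gamma$ may contain a power of $1+|\zeta|$, which is harmless under $\oint$.

### 3.2. The resolvent

Fix $\theta\in\Theta(R)$ and $\zeta\in\Gamma$. On functions $f(x)=c+\int_{[0,x)}k\,dS$ with $k\in L^2(S)$, consider the bilinear form
$$S(k_1k_2)+\zeta\mu(f_1f_2).$$
At $(f,\bar f)$ its modulus is at least a constant times $S(|k|^2)+\mu(|f|^2)$. The latter dominates $\|f\|_\infty^2/(2R)$. By the Lax–Milgram lemma, evaluation at $x$ is represented by a unique function $r(x,\cdot)$, and $|r|\le CR$.

Testing against constants and against primitives of $k\,dS$ gives
$$r(x,y)-r(x,0)=\int_{[0,y)}j(x,z)\,S(dz),\qquad j(x,z):=\zeta\int_{[0,z]}r(x,s)\,\mu(ds)-1\{x\le z\}, \tag{3.1}$$
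together with $j(x,1)=0$. Thus $r$ is the resolvent kernel with respect to $\mu$. Laplace inversion gives
$$q_\theta=\oint r,\qquad\text{and we put}\qquad Q_\theta=\oint j . \tag{3.2}$$
We have $\mu(q_\theta(x,\cdot))=1$. For the density at time $t$, replace $e^\zeta$ by $e^{t\zeta}$.

By Fubini's theorem, every left-continuous $f\in BV$ satisfies
$$f(x)=\int j(x,z)\,df(z)+\zeta\int r(x,s)f(s)\,\mu(ds).$$
Apply this to the kernel $\tilde r(y,\cdot)$ of a second parameter $\tilde\theta$. Exchange the two parameters and subtract. The result is the symmetry of $r$ and the identity
$$(\tilde r-r)(x,y)=\int j(x,z)\tilde j(y,z)\,(\tilde S-S)(dz)-\zeta\int r(x,z)\tilde r(y,z)\,(\tilde\mu-\mu)(dz). \tag{3.3}$$
Symmetry implies $\mu(j(\cdot,z))=0$. Identity (3.3) is the counterpart for measures of the variation-of-constants formula in [20].

**Lemma 6.** *The following hold uniformly over $\Theta(R)$.*

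1. *The functions $r$, $j(\cdot,z)$, $q$, $1/q$ and $\log q$ have $V$-norm $O(1)$, and $q\ge e^{-7R}$.*
2. *If $\tilde S=S$, then $|\tilde r-r|+|\tilde j-j|\lesssim\|\tilde F-F\|_\infty$.*
3. *The density $q$ is smooth, in supremum norm, along curves that are smooth in total variation. Its derivative is $\dot q=\int\alpha_z\,\dot\mu(dz)+\int\beta_z\,\dot S(dz)$, where*
$$\alpha_z(x,y)=-\oint\zeta\, r(x,z)r(y,z),\qquad\beta_z(x,y)=\oint j(x,z)j(y,z)$$
*have $V$-norm $O(1)$.*

*Proof.* By (3.1) and symmetry, $r(\cdot,s)$ has variation $O(1)$, and hence so has $j(\cdot,z)$. Then (3.1) represents $r$ as an element of $V$. Parts 2 and 3 follow from (3.3) and (3.1), by iteration for the higher derivatives.

For the lower bound, continuity lets us assume that $\mu$ has finite support containing $x$ and $y$, and that $S$ charges every gap. Let $x\le y$, and let $\tau$ be the hitting time of $y$. The spectral expansion shows that the transition density on the diagonal is at least $1$ at all times. By the strong Markov property, $q(x,y)\ge\mathbb P_x(\tau\le1)$.

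For $\lambda>0$ we have $\mathbb E_xe^{-\lambda\tau}=\varphi(x)/\varphi(y)$, where
$$\varphi(x)=1+\lambda\int_{[0,x)}\int_{[0,z]}\varphi\,d\mu\,S(dz).$$
Iteration gives $1\le\varphi\le\sum_k(\lambda R)^k/(k!)^2\le e^{2\sqrt{\lambda R}}$. Taking $\lambda=9R$, we obtain
$$\mathbb P_x(\tau\le1)\ge e^{-6R}-e^{-9R}\ge e^{-7R}.$$

Finally, the indicator in $j$ disappears under $\oint$. So (3.1) shows that the first and mixed increments of $q$ are dominated by $O(1)$ times $S$ and $S\otimes S$, respectively. The mean value theorem gives the same property for $1/q$ and $\log q$. By the Radon–Nikodym theorem, these functions have $V$-norm $O(1)$. ∎

### 3.3. Weighted estimates

In this subsection all parameters have $\mu=\mu_0$. Then
$$j(x,z)=e_z(x)+J(x,z),\qquad e_z(x)=z-1\{x\le z\},\qquad J(x,z)=\int_0^z(\zeta r(x,s)-1)\,ds .$$
The function $J(x,\cdot)$ is Lipschitz and vanishes at both endpoints. For bounded $f$, the same is true of
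$$j_f(z):=\int j(x,z)f(x)\,dx=\int_0^z(\zeta r_f-f),\qquad\text{where }r_f=\int r(\cdot,y)f(y)\,dy .$$

We use Hardy's inequalities
$$\Big\|x^a\int_x^1f\Big\|_2\le2\|x^{a+1}f\|_2,\qquad a=0,1,$$
and their reflections. Given $H$, let $\bar H=H(\cdot)-c$ attain $\|H\|_*$, and put
$$\mathcal H(x)=\rho(x)|\bar H(x)|+\Big|\int_{1/2}^x|\bar H|\Big|+\|H\|_* .$$
Then $\|\mathcal H\|_2\le C\|H\|_*$.

Let $k$ be Lipschitz with $k(0)=k(1)=0$. The mean-zero primitive of $k\,dH$ is $T_kH(x)=\int e_z(x)k(z)H(dz)$. It equals $k\bar H(x)-\int_{1/2}^xk'\bar H$ minus its mean. Also $H(Jk)=-\int\partial_z(Jk)\,\bar H$, and $|\partial_z(Jk)|\lesssim\rho\|k'\|_\infty$. Hence
$$|T_kH(x)|+\Big|\int j(x,z)k(z)\,H(dz)\Big|\lesssim\|k'\|_\infty\mathcal H(x). \tag{3.4}$$

**Lemma 7.** *Assume (A1). Let $(\mu_0,S),(\mu_0,\tilde S)\in\Theta(R)$.*

1. *With $H=\tilde S-S$, we have $|\tilde r_f-r_f|(x)\lesssim\|f\|_\infty\mathcal H(x)$ and $|\tilde j-j|(x,z)\lesssim\mathcal H(x)$.*
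2. *For every $H$, we have $|\oint\int j(x,z)\tilde j(y,z)H(dz)|\lesssim\mathcal H(x)+\mathcal H(y)$. In particular, $\|\tilde q-q\|_2\lesssim\|\tilde S-S\|_*$ and $\|\int\beta_zH(dz)\|_2\lesssim\|H\|_*$.*
3. *We have $\|S-S_0\|_*\lesssim\|q_{(\mu_0,S)}-q_0\|_2$. Moreover, $\|H\|_*\asymp\|U_H\|_2$ for every $H$.*

*Proof.* For part 1, integrate (3.3) against $f$ and use (3.4) with $k=\tilde j_f$. The bound on $\tilde j-j$ is the case $f=1_{[0,z]}$.

For part 2, write
$$j(x,z)\tilde j(y,z)=e_z(x)e_z(y)+e_z(x)\tilde J(y,z)+J(x,z)\tilde j(y,z).$$
The first term is annihilated by $\oint$, and (3.4) bounds the other two.

For part 3, let $G_S=\int e_z\otimes e_z\,S(dz)$ on $L_0^2$. This is a nonnegative operator of norm at most $|S|$. By (3.1), $r_f=G_S(f-\zeta r_f)$ for $f\in L_0^2$. The transition operator on $L^2_0$ is therefore $\exp(-1/G_S)$.

The Gram kernel $\langle e_z,e_s\rangle=z\wedge s-zs$ is positive on $(0,1)^2$. By the Perron–Frobenius theorem, its top eigenfunction in $L^2(S_0)$ is nonnegative and satisfies
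$$w(z)=\lambda_1\int(z\wedge s-zs)\,w(s)\,S_0(ds).$$
Then $u=-w'$ satisfies $\langle e_z,u\rangle=w(z)$ and $G_{S_0}u=u/\lambda_1$, so these are the functions of Section 2.3. The function $w$ is concave and vanishes at both endpoints. Moreover,
$$\|u\|_\infty\le\lambda_1|S_0|,\qquad\max w=\tfrac12\|u\|_1\ge\frac1{2\|u\|_\infty}.$$
Hence $w\asymp\rho$, with constants depending only on $\lambda_1|S_0|$.

We have $(G_S-1/\lambda_1)u=U_{S-S_0}$. For $0\le t\le R$, we also have $|t-1/\lambda_1|\le CR\,|e^{-1/t}-e^{-\lambda_1}|$. The spectral theorem gives
$$\|U_{S-S_0}\|_2\le CR\,\|(e^{-1/G_S}-e^{-\lambda_1})u\|_2\le CR\,\|q_{(\mu_0,S)}-q_0\|_2 .$$

Finally, $\|U_H\|_2\le C\|H\|_*$ by (3.4). Conversely, on $(0,1)$,
$$H(x)=\frac{U_H(x)}{w(x)}+\int_{1/2}^x\frac{U_Hw'}{w^2}+\text{const}.$$
Hardy's inequality with $a=1$ gives $\|H\|_*\le C\|U_H\|_2$. ∎

### 3.4. Linearisation

Call a signed measure $\nu$ on $[0,1]$ or $[0,1]^2$ **small** if
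$$|\nu(\phi)|\lesssim\varepsilon\|\phi\|_2+\varepsilon^2\|\phi\|_V\qquad\text{for all }\phi\in V .$$
Call $\theta\in\Theta(R)$ **close** if $\nu=\mu-\mu_0$ is small and $D=S-S_0$ satisfies $\|D\|_*\lesssim\varepsilon$. We keep the notation $\nu,D$ for these two differences.

If $\theta$ is close, then $\|F-F_0\|_\infty\lesssim\varepsilon$. Consequently
$$\mu\otimes\mu-\mu_0\otimes\mu_0=\nu\otimes\mu_0+\mu_0\otimes\nu+\nu\otimes\nu$$
is small. Lemmas 6 and 7 give $\|q_\theta-q_0\|_2\lesssim\varepsilon$, so $\pi_\theta-\pi_0$ is small too.

Applying smallness to $\phi^2$ yields
$$\|\phi\|_{L^2(\mu\otimes\mu)}\lesssim\|\phi\|_2+\varepsilon\|\phi\|_V,\qquad\|\phi\|_2\lesssim\|\phi\|_{L^2(\mu\otimes\mu)}+\varepsilon\|\phi\|_V . \tag{3.5}$$

With $\alpha,\beta$ evaluated at $\theta_0$, define
$$a_\phi(z)=\int q_0(z,y)\big(\phi(z,y)+\phi(y,z)\big)\,dy+\iint\alpha_z\phi,\qquad k_\phi(z)=\iint\beta_z\phi .$$

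**Lemma 8.** *If $\theta$ is close and $\phi\in V$, then*
$$(\pi_\theta-\pi_0)(\phi)=\nu(a_\phi)+D(k_\phi)+O(\varepsilon^2\|\phi\|_V).$$
*The analogous statement holds at any fixed lag $t>0$.*

*Proof.* It suffices to treat $\phi=f\otimes g$, where $f$ and $g$ are indicators of intervals. Let $r,j$ belong to $\theta_0$ and $\tilde r,\tilde j$ to $\theta$. In this proof, $\tilde r_g$ and $\tilde j_g$ are formed by integrating against $g\,d\mu$. Integrating (3.3) against $f(x)\,dx\,g(y)\mu(dy)$ gives
$$\mu(f\tilde r_g)-\mu_0(gr_f)=\nu\big(f\tilde r_g+gr_f-\zeta r_f\tilde r_g\big)+D(j_f\tilde j_g).$$
Under $\oint$, the left side becomes $(\pi_\theta-\pi_0)(\phi)$. Removing the tildes on the right gives the asserted linear term. The error is
$$\nu\big((f-\zeta r_f)(\tilde r_g-r_g)\big)+D\big(j_f(\tilde j_g-j_g)\big).$$
By Lemmas 6(2) and 7(1), $\tilde r_g-r_g$ has $L^2$-norm $O(\varepsilon)$ and $V$-norm $O(1)$. So the first term is $O(\varepsilon^2)$.

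Next, $\tilde j_g-j_g$ is the distribution function of
$$m=(\zeta\tilde r_g-g)\,\nu+\zeta(\tilde r_g-r_g)\,\mu_0,$$
which has total mass zero. The second term therefore equals $-m(T_{j_f}D)$. By (3.4), $T_{j_f}D$ has $L^2$-norm $O(\varepsilon)$, and its $V$-norm is $O(1)$. Hence this term is $O(\varepsilon^2)$ as well. ∎

## 4. Convergence of near-maximisers

Let $\Pi_n$ be the empirical measure of the $n$ pairs $(X_{i-1},X_i)$, and $\mu_n$ that of $X_0,\dots,X_n$. Since $q_0$ is bounded below, the chain of pairs is uniformly ergodic. Bernstein's inequality for such chains [17, Section 3] gives, for bounded $\phi$ and $x\ge1$,
$$\mathbb P\Big(|(\Pi_n-\pi_0)(\phi)|>C\big(\|\phi\|_2\sqrt{x/n}+\|\phi\|_\infty x/n\big)\Big)\le2e^{-x}. \tag{4.1}$$

**Lemma 9.** *Let $t_n=(\log n)/n$. On an event $\Omega_n$ of probability at least $1-1/n$, for all $\phi\in V$,*
$$|(\Pi_n-\pi_0)(\phi)|\le C\log^2n\,\Big(\sqrt{t_n\|\phi\|_1\|\phi\|_V}+t_n\|\phi\|_V\Big). \tag{4.2}$$
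*In particular, $\Pi_n-\pi_0$ and $\mu_n-\mu_0$ are small on $\Omega_n$.*

*Proof.* Choose $m$ with $n\le2^m<2n$. By (4.1) and a union bound, with the stated probability,
$$|(\Pi_n-\pi_0)(E)|\le C\big(\sqrt{t_n\,\mathrm{area}(E)}+t_n\big)$$
for all dyadic rectangles $E$ with sides at least $2^{-m}$.

Expand $\phi$ in tensor Haar functions of supremum norm one, down to this resolution. For the indicator of a rectangle, the remainder is bounded by one and is supported on four strips of width $2^{-m}$. In general the remainder therefore contributes at most $Ct_n\|\phi\|_V$.

The Haar functions fall into $(m+1)^2$ types, according to their levels in the two variables. Those of one type have disjoint supports of a common area $a$. The indicator of a rectangle has at most four nonzero coefficients of each type. So the coefficients of $\phi$ of one type have absolute sum at most $\min(\|\phi\|_1/a,\,4\|\phi\|_V)$. Multiplying by $C(\sqrt{at_n}+t_n)$ and summing over the types gives (4.2).

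Smallness follows from $\varepsilon^3=t_n\log^4n$. The measure $\mu_n$ is within $O(1/n)$ of a marginal of $\Pi_n$ in total variation. ∎

On $\Omega_n$, the parameter $\theta_n=(\mu_n,S_0)\in\Theta_n$ is close. Write $q_n$ and $\pi_n$ for its transition density and pair law.

**Proposition 10.** *Assume (A1). On $\Omega_n$, every $\theta\in\Theta_n$ with $\ell_n(\theta)\ge\ell_n(\theta_n)-n\varepsilon^2$ is close.*

*Proof.* Write $\mu=f\mu_n$ and $q=q_\theta$. Jensen's inequality gives $\mu_n(\log f)\le0$. The hypothesis therefore implies
$$-\mu_n(\log f)\le\Pi_n(\log(q/q_n))+\varepsilon^2 .$$
Both $q(x,y)f(y)$ and $q_n(x,y)$ are probability densities with respect to $\mu_n\otimes\mu_n$. Let $h$ be the $L^2(\mu_n\otimes\mu_n)$ distance between their square roots. Bounding $h^2$ by the Kullback–Leibler divergence, we get
$$h^2\le-\mu_n(\log f)-\pi_n(\log(q/q_n))\le(\Pi_n-\pi_n)(\log(q/q_n))+\varepsilon^2 .$$
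The measure $\Pi_n-\pi_n$ is small, so Lemma 6 gives
$$h^2\lesssim\varepsilon\|q-q_n\|_2+\varepsilon^2 . \tag{4.3}$$

Both $q$ and $q_n$ are symmetric. The triangle inequality therefore gives
$$\iint q(x,y)\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2\,\mu_n(dx)\mu_n(dy)\le4h^2 .$$
As $q$ is bounded below and $\mu_n(f)=1$,
$$\mu_n\big((\sqrt f-1)^2\big)\le2\operatorname{Var}_{\mu_n}(\sqrt f)\lesssim h^2 .$$
It follows that $\|q-q_n\|_{L^2(\mu_n\otimes\mu_n)}\lesssim h$. By (3.5) for $\theta_n$, we have $\|q-q_n\|_2\lesssim h+\varepsilon$. Now (4.3) yields $h\lesssim\varepsilon$.

Writing $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$, we obtain
$$|(\mu-\mu_n)(\phi)|\lesssim\varepsilon\|\phi\|_{L^2(\mu_n)}+\varepsilon^2\|\phi\|_\infty .$$
By (3.5) again, $\mu-\mu_0$ is small. Lemma 6(2) then gives $\|q_{(\mu_0,S)}-q_0\|_2\lesssim\varepsilon$, and Lemma 7(3) gives $\|S-S_0\|_*\lesssim\varepsilon$. ∎

*Proof of Theorem 1.* Proposition 10 applies to $\hat\theta$ and gives the upper bound. The truth entered the constants only through the bounds on $q_0$ and the proof of Lemma 7(3). These depend only on upper bounds for $|S_0|$ and $\lambda_1$.

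For the lower bound, fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi'|\le1/2$. Consider
$$S_\omega(z)=z+\frac1m\sum_{m/4\le k<m/2}\omega_k\,\varphi(mz-k),\qquad\omega_k\in\{0,1\}.$$
The Varshamov–Gilbert lemma gives $e^{cm}$ such functions at mutual $\|\cdot\|_*$-distances of order $1/m$. Apply Lemmas 6(1) and 7(2) with $R=2$. They bound the Kullback–Leibler divergences between the laws of the sample by $Cn/m^2$. Take $m$ to be a large multiple of $n^{1/3}$ and apply Fano's lemma [18, Chapter 2]. ∎

## 5. Analysis of the information operator

We now assume (A2). In Sections 5.1 and 5.2, all kernels belong to $\theta_0$, and constants do not depend on $R$.

### 5.1. The form of the score

Let $\mathcal W$ be the space of functions $k$ with $k(0)=k(1)=0$ and $k'\in\mathrm{Lip}_\rho$. Since $w''=-\lambda_1wS_0'$, we have $w\in\mathcal W$.

**Lemma 11.** *If $k\in\mathcal W$, then $k/w\in\mathrm{Lip}_\rho$ and $(k/w)''$ is bounded. If $k_1,k_2\in\mathcal W$, then $k_1k_2/w\in\mathcal W$. The bounds are linear in each norm. They also hold for $L^1$-valued functions, with tensor products.*

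*Proof.* The function $d=k'w-kw'$ vanishes at both endpoints, and $d'=k''w-kw''=O(\rho^2)$. Hence $d=O(\rho^3)$. It follows that $(k/w)'=d/w^2=O(\rho)$ and $(k/w)''=O(1)$. The product rule then gives $(k_1k_2/w)''=O(\rho)$. ∎

Put
$$\kappa(z,y)=\frac{Q(y,z)}{w(z)},\qquad\iota(z)=\int\frac{\kappa(z,y)^2}{q_0(z,y)}\,dy=\frac{\mathcal I(z)}{w(z)^2}.$$

**Lemma 12.**

1. *The functions $q_0(\cdot,y)$, $\kappa(\cdot,y)$, $\kappa(z,\cdot)$ and $\iota$ are bounded in $\mathrm{Lip}_\rho$. Moreover, $\int\kappa(z,y)\,dy=0$ and $\inf\iota>0$.*
2. *There is a bounded kernel $N_z(x,y)$ such that the derivative of $q$ in the direction $(g\mu_0,H)$ is, with $U=U_H$,*
$$\dot q(x,y)=U(x)\kappa(x,y)+U(y)\kappa(y,x)+B(x,y),\qquad B=\int\big(g(z)\alpha_z+U(z)N_z\big)\,dz . \tag{5.1}$$
3. *The function $z\mapsto\iint N_z\phi$ has $\mathrm{Lip}_\rho$-norm at most $C\|\phi\|_\infty$. For bounded mean-zero $g$ and $U$, the function $B(\cdot,y)$ has $\mathrm{Lip}_\rho$-norm at most $C(\|g\|_\infty+\|U\|_\infty)$.*

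*Proof.* By (3.1),
$$\partial_z^2J(x,z)=\zeta S_0'(z)\,j(x,z).$$
Since $\|j(\cdot,z)\|_1=O(\rho(z))$, the function $z\mapsto J(\cdot,z)$ is an $L^1$-valued element of $\mathcal W$.

Under $\oint$ the term $e_z$ disappears. So $\partial_z^2Q(y,z)=S_0'(z)\oint\zeta J(y,z)=O(\rho(z))$, uniformly in $y$. Lemma 11 now covers $\kappa(\cdot,y)$. The identity $\partial_xq_0(x,y)=S_0'(x)Q(y,x)$ covers $q_0$. Next,
$$\partial_yQ(y,z)=S_0'(y)\oint\zeta\int_0^zJ(s,y)\,ds=O(\rho(y)\rho(z)),$$
because $\int_0^1J(s,y)\,ds=0$. This covers $\kappa(z,\cdot)$, and hence $\iota$.

The identity $\int j(y,z)\,dy=0$ gives $\int\kappa(z,y)\,dy=0$. From $r_u=u/(\zeta+\lambda_1)$ we get $j_u=\lambda_1w/(\zeta+\lambda_1)$. Therefore
$$\int\kappa(z,y)u(y)\,dy=\lambda_1e^{-\lambda_1},$$
and the Cauchy–Schwarz inequality gives $\inf\iota>0$.

For part 2, write $\int\beta_z\,H(dz)=\int(\beta_z/w)\,dU$, where
$$\frac{\beta_z(x,y)}{w(z)}=e_z(x)\kappa(z,y)+e_z(y)\kappa(z,x)+\oint\frac{J(x,z)J(y,z)}{w(z)} .$$
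For $x,y\in(0,1)$, this vanishes at $z=0$ and $z=1$. Integrate by parts. The jumps at $z=x$ and $z=y$ give the first two terms of (5.1). The absolutely continuous part gives
$$-N_z=\kappa(z,y)+\kappa(z,x)+e_z(x)\partial_z\kappa(z,y)+e_z(y)\partial_z\kappa(z,x)+\partial_z\oint\frac{J(x,z)J(y,z)}{w(z)},$$
which is bounded.

For part 3, integrate this expression against $\phi$. The first two terms are covered by part 1, and the last by Lemma 11. For the middle terms, note that $z\mapsto\int e_z(x)\phi(x,y)\,dx$ is Lipschitz and $O(\rho)$, while $\partial_z\kappa=O(\rho)$ and $\partial_z^2\kappa=O(1)$.

To treat $B$, first let $(g,U)\in\mathcal T$. Differentiate the identity $d_xq(x,y)=Q_\theta(y,x)\,S(dx)$ along the curve $\theta_0^\eta$. Since $Q\,dH=\kappa\,dU$, we obtain
$$\partial_x\big(\dot q(x,y)-U(x)\kappa(x,y)\big)=S_0'(x)\dot Q(y,x)-U(x)\,\partial_x\kappa(x,y),$$
where
$$\dot Q(y,x)=\int_0^x\oint\zeta\big(\dot r(y,s)+r(y,s)g(s)\big)\,ds .$$
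The proof of (5.1) is unchanged if $\oint$ carries an extra factor $\zeta$. So the integrand in $s$ is bounded by $C(\|g\|_\infty+\|U\|_\infty)$. Also $\dot Q(y,1)=0$. Hence
$$|\dot Q(y,x)|\le C\rho(x)(\|g\|_\infty+\|U\|_\infty).$$
Together with part 1, this bounds $B(\cdot,y)$. General bounded $g,U$ follow by bounded approximation in $L^1$, under which $B$ converges uniformly. ∎

### 5.2. Proof of Theorem 2

Along $\theta_0^\eta$, the logarithm of the transition density with respect to $\mu_0$ has three uniformly bounded derivatives, by Lemma 6. The score is conditionally centred, and the initial term of the likelihood ratio is $o(1)$. Taylor's formula, the ergodic theorem and the martingale central limit theorem [8, Chapter 3] give the expansion, as in [20].

By (5.1), $A(g,U)=g(y)+\dot q/q_0$ extends boundedly to $L_0^2\times L_0^2$. Fubini's theorem in (5.1) also gives
$$H(k_\phi)=\int c_\phi U_H,\qquad c_\phi(z):=\int\kappa(z,y)\big(\phi(z,y)+\phi(y,z)\big)\,dy+\iint N_z\phi . \tag{5.2}$$
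If $\phi$ is conditionally centred, then $A^*\phi=(a_\phi,c_\phi)$ up to additive constants.

Insert $\phi=A(g,U)$. We use $\int\kappa(z,y)\,dy=0$, and also $\int\dot q(x,z)\,dx=-\int q_0(x,z)g(x)\,dx$, which comes from the normalisation of $q$. This gives
$$a_\phi(z)=g(z)-\int q_0(x,z)g(x)\,dx+\iint\alpha_z\phi,$$
$$c_\phi(z)=2\iota(z)U(z)+\int\kappa(z,y)\Big(g(y)+2\,\frac{U(y)\kappa(y,z)+B(z,y)}{q_0(z,y)}\Big)dy+\iint N_z\phi .$$
Thus, up to constants,
$$I(g,U)=(g,\,2\iota U)+K(g,U).$$
The first part is coercive. The operator $K$ is built from bounded integral kernels and the bounded operator $A$. It is therefore compact and maps $L^2\times L^2$ into $L^\infty\times L^\infty$. Hence $I$ is Fredholm of index zero.

By Lemma 12, $K$ maps bounded pairs into $\mathrm{Lip}\times\mathrm{Lip}_\rho$. So $I$ maps $\mathcal T$ into itself. Conversely, suppose $I(g,U)\in\mathcal T$. Then $g$ and $U$ are bounded, and a second use of the formula puts them in $\mathcal T$, with
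$$\|(g,U)\|_{\mathcal T}\le C\big(\|I(g,U)\|_{\mathcal T}+\|(g,U)\|_2\big).$$
We take the version of $g$ for which the equation holds at every point.

It remains to prove injectivity. If $I(g,U)=0$, then $(g,U)\in\mathcal T$ and $A(g,U)=0$. Since $\dot q/q_0$ is symmetric, $g$ is constant, hence zero. Therefore $\dot q=0$. Lemma 7(3) gives
$$|\eta|\,\|H\|_*\le C\|q_{(\mu_0,S_0+\eta H)}-q_0\|_2=o(\eta),$$
so $U=0$. ∎

### 5.3. Proof of Proposition 5

For $\psi=(a,c)\in\mathcal T$, write
$$\Lambda(\theta)=\nu(a)+\int c\,U_D .$$

**Lemma 13.** *For each functional of type (a)–(d), there is $\psi\in\mathcal T$ such that $\Psi(\theta)-\Psi(\theta_0)=\Lambda(\theta)+O(\varepsilon^2)$ for all close $\theta$.*

*Proof.* Type (a) is immediate. If $k/w\in\mathcal W$, then $D(k)=-\int(k/w)'U_D$ with $(k/w)'\in\mathrm{Lip}_\rho$. This covers (b).

For (c), apply Lemma 8 at lag $t$ to $\phi=f_1\otimes f_2$. Here $a_\phi\in BV$, and $k_\phi$ is a contour integral of $j_{f_1}j_{f_2}$. We have $j_f''=\zeta S_0'j_f-f'=O(\rho)$ for $f\in\mathrm{Lip}_\rho$. Lemma 11 gives $k_\phi/w\in\mathcal W$.

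For (d), the eigenvalue $\lambda_m(\theta_0)$ is simple by Sturm–Liouville theory, and its eigenfunction $u_m$ lies in $\mathrm{Lip}_\rho$. The transition operator of $\theta$ has the same nonzero spectrum as the operator on $L^2(dx)$ with kernel $q_\theta(F^{-1}(x),F^{-1}(y))$.

Now $|F^{-1}(x)-x|\lesssim\varepsilon$ and $q_0$ is Lipschitz. By (3.5), this kernel is within $O(\varepsilon)$ of $q_0$ in $L^2$. Likewise $\|u_m\circ F^{-1}-u_m\|_2\lesssim\varepsilon$. At an isolated simple eigenvalue, the error of the Rayleigh quotient is quadratic in the error of the eigenvector. Thus
$$e^{-\lambda_m(\theta)}=\frac{\pi_\theta(u_m\otimes u_m)}{\mu(u_m^2)}+O(\varepsilon^2),$$
and (d) follows from (a) and (c). ∎

Work on $\Omega_n$. Let $(g,U)=I^{-1}\psi$ and $H=dU/w$. The score at a general $\theta$ is
$$A_\theta(g,H)=g(y)-\mu(g)+\frac1{q_\theta}\Big(\int\alpha_z^\theta\,(g(z)-\mu(g))\,\mu(dz)+\int\beta_z^\theta\,H(dz)\Big).$$
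It has $\pi_\theta$-mean zero and $V$-norm $O(1)$.

Let $\theta$ be close, so that $\Pi_n-\pi_\theta$ is small. Suppose $|D'|\lesssim1$ and $\|D'\|_*\lesssim\varepsilon$. Lemmas 6(2) and 7(2) give $\|A_\theta(0,D')\|_2\lesssim\varepsilon$. Hence
$$\Pi_nA_\theta(0,D')=(\Pi_n-\pi_\theta)A_\theta(0,D')=O(\varepsilon^2). \tag{5.3}$$

We also have $\|A_\theta(g,H)-A(g,U)\|_2\lesssim\varepsilon$. To see this, first replace $\mu$ by $\mu_0$, at a uniform cost $O(\varepsilon)$. Then change one factor at a time in $\alpha$, $\beta$ and $1/q$, using Lemma 7(1) and (2). In $\alpha$, the other resolvent times $g$ plays the role of the bounded function $f$. Consequently, by Lemma 8 and (5.2),
$$\Pi_nA_\theta(g,H)=(\Pi_n-\pi_\theta)A(g,U)+O(\varepsilon^2)=Z_n-\Lambda(\theta)+O(\varepsilon^2). \tag{5.4}$$

Now let $\theta$ be as in Proposition 5. It is close by Proposition 10. Choose a constant $L$ such that $S_0\pm H/L$ are nonnegative and have mass at most $R$. This is possible by (A2) and the choice of $R$. Define
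$$\mu^t\propto e^{tg}\mu,\qquad S^t=(1-L|t|)\,S+L|t|\,S_0+tH .$$
The measure $S^t$ is a convex combination of $S$ and $S_0\pm H/L$, so $\theta^t\in\Theta_n$. For $|t|\le\varepsilon$, the parameter $\theta^t$ is close by (3.5), and
$$\Lambda(\theta^t)=\Lambda(\theta)+t\Big(\int ag+\int cU\Big)+O(\varepsilon^2)=\Lambda(\theta)+tv+O(\varepsilon^2).$$
With Lemma 13, this proves (2.1). Continuity of $\Psi$ along the path follows from Lemma 6.

For $t\ne0$, (5.3) and (5.4) give
$$\frac1n\,\partial_t\ell_n(\theta^t)=\Pi_nA_{\theta^t}\big(g,\,H-\operatorname{sgn}(t)LD\big)+O(1/n)=Z_n-\Lambda(\theta)-tv+O(\varepsilon^2).$$
Integration proves (2.2). ∎

The estimates involving $\Lambda$ are uniform over $\|\psi\|_{\mathcal T}\le1$. Letting $t\to0$ at $\theta=\hat\theta$ therefore gives, on $\Omega_n$ and for all $\psi\in\mathcal T$,
$$|\Lambda(\hat\theta)-Z_n|\lesssim\varepsilon^2\|\psi\|_{\mathcal T}. \tag{5.5}$$

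## 6. The cube-root limit

We work on $\Omega_n$, with $\nu=\hat\mu-\mu_0$ and $D=\hat S-S_0$. Hats on kernels refer to $\hat\theta$. Put $\gamma=n^{-11/30}\log^3n$, and note that $11/30>1/3$.

### 6.1. Nonlocal terms are negligible

By (5.5) and (4.2),
$$|\Lambda(\hat\theta)|\lesssim n^{-1/2}\log^3n\,\|\psi\|_{\mathcal T}.$$
Given $c\in BV$, make it constant near the endpoints and average it over intervals of length $\delta$. The result $c_\delta$ satisfies
$$\|c_\delta\|_{\mathrm{Lip}_\rho}\le C\delta^{-2}\|c\|_V,\qquad\|c-c_\delta\|_2\le C\delta^{1/2}\|c\|_V .$$
Since $\|U_D\|_2\lesssim\varepsilon$, the choice $\delta=n^{-1/15}$ yields
$$\|\hat F-F_0\|_\infty\lesssim\gamma,\qquad\Big|\int c\,U_D\Big|\lesssim\gamma\|c\|_V . \tag{6.1}$$

We need one elementary fact. If $k(0)=k(1)=0$ and $k'\in BV$, then $k/w\in BV$, with a corresponding norm bound. Indeed, $k$ is a mixture of the functions $z\wedge s-zs$, whose ratios to $\rho(z)$ have variation at most $2$. Also $\rho/w$ is Lipschitz, by the argument of Lemma 11. For two such functions,
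$$\Big(\frac{k_1k_2}w\Big)'=k_1'\,\frac{k_2}w+k_2'\,\frac{k_1}w-w'\,\frac{k_1}w\,\frac{k_2}w\in BV. \tag{6.2}$$
Apply this to $j_f$ and $j_g$ for indicators $f,g$ of intervals. Lemma 8, (4.2) and (6.1) then give
$$|(\Pi_n-\hat\pi)(\phi)|\lesssim\gamma\|\phi\|_V . \tag{6.3}$$

Fix $\varphi\in C_c^\infty(0,1)$ with integral one. Put $c_n=\int\varphi(x)D(x)\,dx$ and $\bar D=D(\cdot)-c_n$. Let $x$ range over a compact subset of $(0,1)$. Since $\hat S$ is monotone, $S_0$ is Lipschitz and $\|D\|_*\lesssim\varepsilon$,
$$|\bar D(x)|\lesssim\varepsilon^{2/3}. \tag{6.4}$$
The same bound holds for the envelope $\mathcal H(x)$ of $D$.

Suppose that $k/w$ vanishes at both endpoints, has a single jump of size $-s/w(x)$ at $x$, is right-continuous, and otherwise has a derivative of $V$-norm $O(1)$. Integration by parts and (6.1) give
$$D(k)=s\,U_D(x)/w(x)+O(\gamma).$$
Taking $k(z)=1\{x>z\}-\int_z^1\varphi$ shows that $\bar D(x)=U_D(x)/w(x)+O(\gamma)$.

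Next take $k=\tilde j(x,\cdot)\,j_f$, where $\tilde j$ belongs to $(\mu_0,\hat S)$ and $f\in BV$. Formula (6.2) applies away from the jump, because $z\mapsto e_z(x)/w(z)$ has bounded variation. By (3.3) and Lemma 6(2),
$$\int(\hat q-q_0)(x,y)f(y)\,dy=\bar D(x)\int Q(y,x)f(y)\,dy+O(\gamma\|f\|_V). \tag{6.5}$$

### 6.2. Expansion of the optimality conditions

The derivative of $\ell_n/n$ with respect to a point mass of $S$ at $z$ is
$$M(z)=\Pi_n(\hat\beta_z/\hat q).$$
Moving mass from an atom of $\hat S$ to another point stays within $\Theta_n$. Hence **every atom of $\hat S$ maximises $M$**.

Fix one of the points $z_i$ and call it $z_0$. Write $\mathcal I=\mathcal I(z_0)$ and $s_0=S_0'(z_0)>0$. Consider the window $|z-z_0|\le n^{-1/5}$, and put $1_E=1_{[0,z]}-1_{[0,z_0]}$. Define
$$\chi(x,y)=\frac{Q(y,x)}{q_0(x,y)},\qquad\hat\chi(x,y)=\frac{\hat Q(y,z_0)}{\hat q(x,y)},\qquad\phi^{\rm sym}(x,y)=\phi(x,y)+\phi(y,x).$$
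Both $\chi$ and $\hat\chi$ have $V$-norm $O(1)$. By Lemmas 6(2) and 7 and by (6.4), for $x$ in the window,
$$\int|\hat\chi-\chi|(x,y)\,dy\lesssim n^{-1/5}. \tag{6.6}$$

From (3.1),
$$\hat j(x,z)=\hat j(x,z_0)-1_E(x)+\zeta\hat\mu\big(1_E\,\hat r(x,\cdot)\big).$$
Multiply two such expressions and apply $\oint$. This gives
$$(\hat\beta_z-\hat\beta_{z_0})/\hat q=-(1_E(x)\hat\chi)^{\rm sym}+\phi_z,\qquad\|\phi_z\|_V\lesssim|z-z_0|+\gamma .$$
The left side and the first term on the right have $\hat\pi$-mean zero, and hence so has $\phi_z$. By (6.3),
$$|\Pi_n(\phi_z)|\lesssim\gamma(|z-z_0|+\gamma).$$

Since $\pi_0(1_E\chi)=0$,
$$\Pi_n(1_E\hat\chi)^{\rm sym}=\Pi_n(1_E\chi)^{\rm sym}+(\Pi_n-\pi_0)\big(1_E(\hat\chi-\chi)\big)^{\rm sym}+2\pi_0(1_E\hat\chi).$$
By (4.2) and (6.6), the middle term is at most
$$n^{o(1)}\big(n^{-3/5}|z-z_0|^{1/2}+n^{-1}\big).$$

For the last term, $\hat\mu(\hat Q(\cdot,z_0))=0$ implies $\int\hat Q(y,z_0)\,dy=O(\gamma)$. Applying (6.5) with $f=\hat\chi(x,\cdot)$, we obtain
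$$\int\hat\chi\,q_0\,dy=\int\hat Q(y,z_0)\,dy-\int(\hat q-q_0)\hat\chi\,dy=-\mathcal I\,\omega_n(x)\bar D(x)+O(\gamma).$$
Here $\omega_n(x)=\mathcal I^{-1}\int Q(y,x)\hat\chi(x,y)\,dy$, which tends to $1$ uniformly in the window by (6.6).

Pass to the coordinate $z=z_0+n^{-1/3}s$, and put
$$\xi_n(s)=n^{1/3}\big(\hat S(z)-S_0(z_0)-c_n\big),\qquad\mathbb W_n(s)=n^{2/3}\,\Pi_n(1_E\chi)^{\rm sym}.$$
Collect the terms and use the differentiability of $S_0$ at $z_0$. Uniformly in the window,
$$\frac{n^{2/3}}{2\mathcal I}\big(M(z)-M(z_0)\big)=\int_0^s\omega_n\xi_n-Y_n(s), \tag{6.7}$$
where
$$Y_n(s)=\frac{\mathbb W_n(s)}{2\mathcal I}+\frac{s_0s^2}2+o(1)(1+s^2).$$

### 6.3. Proof of Theorem 4

We first show that $\mathbb W_n$ converges to $\sqrt{2\mathcal I}\,\mathbb B$, locally uniformly, with independent limits at distinct points $z_i$.

A linear combination of values of these processes has the form $n^{2/3}\Pi_n(\phi_n)$. Here $\phi_n=(f_n(x)\chi)^{\rm sym}$, and $f_n$ is a bounded step function supported on a set of length $O(n^{-1/3})$. The conditional mean of $\phi_n$ given $x$ is
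$$\int f_n(y)Q(x,y)\,dy .$$
It is centred and $O(n^{-1/3})$, so its contribution is negligible by (4.1).

What remains is a martingale with increments $O(n^{-1/3})$. By (4.1), the sum of its conditional variances equals
$$2n^{1/3}\int f_n(x)^2\,\mathcal I(x)\,dx+o_{\mathbb P}(1).$$
The martingale central limit theorem gives the asserted finite-dimensional limits.

Inequality (4.1) also gives
$$\mathbb E|\mathbb W_n(s)-\mathbb W_n(s')|^4\le C|s-s'|^2\qquad\text{for }|s-s'|\ge n^{-1/2}.$$
By (4.2), the oscillation of $\mathbb W_n$ between neighbouring points of a grid of mesh $n^{-1/2}$ is uniformly $O(n^{-1/6})$ on $\Omega_n$. Kolmogorov's criterion for the linear interpolation gives tightness. It also bounds the fourth moment of the maximum of the interpolation over $|s|\le T$ by $CT^2$. Summing over dyadic $T$, we find
$$\sup_s\frac{|\mathbb W_n(s)|}{1+|s|}=O_{\mathbb P}(1). \tag{6.8}$$

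Fix $a\in\mathbb R$, and let $\tau_n=\sup\{s:\xi_n(s)\le a\}$. The function $\xi_n$ is a nondecreasing, left-continuous step function. By (6.4), its values at the ends of the window are
$$\pm s_0n^{2/15}(1+o(1)).$$
So for large $n$, $\tau_n$ lies in the window and corresponds to an atom of $\hat S$.

Thus $\tau_n$ maximises $M$. It also minimises $\int_0^s\omega_n(\xi_n-a)$, because $\omega_n>0$. By (6.7), it minimises
$$Y_n(s)-a\int_0^s\omega_n$$
over the window. Bound (6.8) and the quadratic term in $Y_n$ show that $\tau_n=O_{\mathbb P}(1)$. The argmin theorem [12], Brownian scaling and stationarity of increments give
$$\tau_n\xrightarrow{d}\operatorname*{argmin}_s\Big(\frac{\mathbb B(s)}{\sqrt{2\mathcal I}}+\frac{s_0s^2}2-as\Big)\overset{d}{=}\frac a{s_0}+\Big(\frac2{\mathcal Is_0^2}\Big)^{1/3}\mathcal Z .$$
The convergence is joint over the points $z_i$, with independent limits.

Finally, $\xi_n(0)\le a$ if and only if $\tau_n\ge0$. Chernoff's distribution is continuous and symmetric, so
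$$\mathbb P(\xi_n(0)\le a)\longrightarrow\mathbb P\big((2s_0/\mathcal I)^{1/3}\mathcal Z\le a\big),$$
again jointly over the points $z_i$. ∎

## References

1. Y. Aït-Sahalia. Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach. *Econometrica* 70 (2002).
2. M. Banerjee. Likelihood based inference for monotone response models. *Ann. Statist.* 35 (2007).
3. X. Chen, W. B. Wu and Y. Yi. Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* 37 (2009).
4. J. Chorowski. Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. arXiv:1507.07139.
5. M. Giordano and S. Wang. Statistical algorithms for low-frequency diffusion data: a PDE approach. arXiv:2405.01372.
6. E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32 (2004), 2223–2253.
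7. P. Groeneboom. Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II (1985).
8. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
9. L. P. Hansen, J. A. Scheinkman and N. Touzi. Spectral methods for identifying scalar diffusions. *J. Econometrics* 86 (1998).
10. G. Hummer. Position-dependent diffusion coefficients and free energies from Bayesian analysis of equilibrium and replica molecular dynamics simulations. *New J. Phys.* 7 (2005), 34.
11. K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths*. Springer, 1965.
12. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18 (1990).
13. D. Kristensen. Estimation in two classes of semiparametric diffusion models. FMG Discussion Paper 500, LSE, 2004.
14. S. A. Murphy and A. W. van der Vaart. On profile likelihood. *J. Amer. Statist. Assoc.* 95 (2000).
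15. R. Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.
16. R. Nickl and J. Söhl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. *Ann. Statist.* 45 (2017).
17. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20 (2015).
18. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
19. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
20. S. Wang. The nonparametric LAN expansion for discretely observed diffusions. *Electron. J. Stat.* 13 (2019), 1329–1358.
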